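# Sharp Limits of Label-Corrected Prior-Data Fitted Networks under Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Label correction trains a prior-data fitted network (PFN) on one-step corrected targets. Its known guarantees bound the target error by a product of nuisance errors. We study how much further a better pretraining prior can go. We consider a mean under missingness at random, with nuisance smoothness $\alpha,\beta$ in dimension $d$, and priors that draw the missingness and outcome mechanisms independently. First, for **every** such prior whose nuisance posterior concentrates at rate $\delta_n$, the target posterior cannot concentrate faster than $(n\delta_n^2)^{-(\alpha+\beta)/d}$ whenever this rate is slower than $n^{-1/2}$. Hence, a more accurate nuisance posterior forces a larger target error. Second, for equal smoothness $s$, every independent prior supported on the model has worst-case bias at least $n^{-2s/(2s+d)}/\log n$, whether or not its posterior concentrates. Root-$n$ risk then requires $s\ge d/2$, although efficient estimators exist for all $s>d/4$. Finally, we construct priors that attain the first bound on an explicit range, which includes optimal nuisance rates at any equal smoothness.

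## 1 Introduction

A PFN is trained on datasets simulated from a prior and, ideally, returns the posterior law of its training label. Melnychuk, Javurek and Feuerriegel (2026), henceforth MJF, add a Bayesian-bootstrap average of the efficient influence function to that label. Under equicontinuity conditions, they bound the resulting error by $n^{-1/2}$ plus a second-order remainder. They also show that this rate is minimax over suitable structure-agnostic classes.

However, a pretraining prior can encode structure, and on smoothness classes there are estimators that beat the product of the nuisance rates. One may therefore hope to improve a debiased PFN by redesigning its simulator. A natural simulator draws the selection mechanism independently of the outcome mechanism, as the training prior in MJF's experiments does. For such simulators, we ask:

> ① How accurate can the corrected target posterior be when the nuisance posterior is accurate?
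>
> ② Can a prior supported on the correct smoothness class reach the minimax rate?
>
> ③ Are the resulting limits attained?

Our contributions follow these questions.

① We prove a trade-off between nuisance and target concentration that holds for all independent priors (Theorem 1). The proof shows that the corrected label can be simulated with little communication between two parts of the dataset.

② We prove a bias lower bound for all independent priors on Hölder balls, with no concentration assumption (Theorem 2). The obstruction is the symmetry of the Jacobian of a posterior mean.

③ We construct priors that attain the trade-off (Theorem 3). This identifies when optimal nuisance concentration is compatible with the Bernstein–von Mises (BvM) property.

In sum, at equal smoothness below $d/2$, MJF's product rate is the best that a nuisance-optimal independent prior can deliver, even where the minimax rate is $n^{-1/2}$.

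## 2 Related Work

**Debiased posteriors and PFNs.** Label correction amortizes the one-step posterior of Yiu et al. (2025), which Melnychuk, Balazadeh et al. (2026) apply to PFNs after training. Ray and van der Vaart (2020) modify the prior instead. These works give sufficient conditions for efficiency. Robins and Ritov (1997) show that independent priors can fail *without* a correction. Yan et al. (2026) study how many pretraining tasks are needed for efficiency. Our bounds hold after the correction and with unlimited pretraining.

**Lower bounds and undersmoothing.** On Hölder classes, root-$n$ estimation requires $\alpha+\beta\ge d/2$ (Robins et al., 2009), and efficient estimators exist when $\alpha+\beta>d/2$ (Liu et al., 2017). Thus, no bound for all estimators can give our results. Structure-agnostic bounds (Balakrishnan et al., 2026) concern classes without smoothness restrictions. The tension between function and functional estimation is studied for plug-in estimators by Bickel and Ritov (2003).

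The closest work is McGrath and Mukherjee (2022). For the expected conditional covariance, they show that *wavelet projection estimators* of resolution $k$ leave a first-order estimator with bias of order $k^{-(\alpha+\beta)/d}$. We obtain the same exponent for the missing-data mean with no restriction on the form of the two learners. To our knowledge, such a bound was not previously known for either one-step posteriors or augmented inverse probability weighting (AIPW).

**Techniques.** Our hard family follows Robins et al. (2009). Lemma 1 adapts the strong data-processing argument for testing correlations (Ahlswede and Csiszár, 1986; Hadar et al., 2019). We also use random sketches of inner products (Kremer et al., 1999) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Theorem 3 uses series-regression bias calculations of the kind in Newey and Robins (2018).

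## 3 Preliminaries

**Notation.** $P_n$ is the empirical mean and $\mathrm{BB}_n$ is the mean with independent $\mathrm{Dir}(1,\dots,1)$ weights. $H^s(L)$ consists of the restrictions to $[0,1]^d$ of functions with Hölder–Zygmund norm at most $L$. We use two standard facts (Giné and Nickl, 2016), along with the stability of these spaces under smooth composition:

- **(F1)** On a cube of side $h$, each $g\in H^s(L)$ is uniformly within $CLh^s$ of a polynomial of degree $\lfloor s\rfloor$.
- **(F2)** In a sufficiently regular, compactly supported wavelet basis $(\chi_{lm})$, the norm is equivalent to $\sup_{l,m}2^{l(s+d/2)}|g_{lm}|$.

**Problem setup.** We use MJF's Example B with normal outcomes. The dataset $\mathcal D_n$ contains $n$ i.i.d. copies of $(X,R,RY)$, where $X$ has density $f$ on $[0,1]^d$ and
$$R\mid X\sim\mathrm{Bernoulli}(\pi(X)),\qquad Y\mid X,R=1\sim N(\mu(X),1).$$
Observations with $R=1$ are called *labeled*. The target is $\psi=\int\mu f$. For fixed $\alpha,\beta>0$, $L\ge1$ and $\kappa\in(0,1/4]$, the model is
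$$\mathcal P=\{\pi\in H^\alpha(L),\ \mu\in H^\beta(L),\ \kappa\le\pi\le1-\kappa,\ \kappa\le f\le1/\kappa\}.$$
A subscript $0$ denotes the truth. Put $a=1/\pi$ and $s=\min(\alpha,\beta)$. The minimax rate for the pair $(a,\mu)$ is $\varepsilon_n=n^{-s/(2s+d)}$.

**Label-corrected PFNs.** Let $m_P=R\,a(X)(Y-\mu(X))+\mu(X)$. The idealized label-corrected PFN returns the conditional law $\widetilde Q(\cdot\mid\mathcal D_n)$ of
$$\tilde\psi=\mathrm{BB}_n\{m_P\},\qquad P\sim\Pi(\cdot\mid\mathcal D_n).$$
The symbols $O_P$ and $o_P$ refer jointly to the data, the posterior draw and the weights. They hold uniformly over $P_0\in\mathcal P$.

**Definition 1 (Independent prior).** A prior is *independent* if $\mu$ is independent of $(f,\pi)$ and $\pi\ge\kappa$. It may depend on $n$ and need not be supported on $\mathcal P$. It has *nuisance rate* $\delta_n$ if a posterior draw satisfies
$$\|a-a_0\|_*+\|\mu-\mu_0\|_*=O_P(\delta_n),\qquad\text{where }\|g\|_*^2=P_0g^2+P_ng^2.$$

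Since the likelihood factorizes, $a$ and $\mu$ are also independent under the posterior. The posterior of $a$ uses only $(X_i,R_i)_{i\le n}$, and that of $\mu$ uses only the labeled observations.

## 4 Limits of Label Correction

Throughout, $\varepsilon_n\le\delta_n\le1/\log n$ and
$$r_n:=(n\delta_n^2)^{-(\alpha+\beta)/d}.$$
The theorems are proved in Appendix A.

### 4.1 A Trade-off between Nuisance and Target Rates

**Theorem 1 (Accurate nuisances force a slow target).** *Suppose $\sqrt n\,r_n\to\infty$. For every sequence of independent priors with nuisance rate $\delta_n$ and every $\eta>0$, there is $c>0$ such that*
$$\limsup_{n\to\infty}\ \inf_{P_0\in\mathcal P}\ \mathbb E_{P_0}\,\widetilde Q\big(|\tilde\psi-\psi_0|\le c\,r_n\mid\mathcal D_n\big)\le\eta .$$

**Interpretation.** In the worst case, almost all posterior mass lies at distance at least $cr_n$ from the truth. In particular, the BvM property cannot hold uniformly on $\mathcal P$. The usual upper bound $\delta_n^2$ on the remainder improves as $\delta_n$ decreases, whereas this lower bound worsens. For $\alpha=\beta$, the two meet at $\delta_n=\varepsilon_n$.

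**Remark 1 (Other learners).** Beyond overlap and the nuisance rate, the proof uses only which data each nuisance draw depends on. It therefore also covers the AIPW estimator built from any two randomized learners with rate $\delta_n$, where $\hat\pi\ge\kappa$ is fitted on $(X_i,R_i)_{i\le n}$ and $\hat\mu$ on the labeled observations.

### 4.2 Priors Supported on the Model

Theorem 1 leaves open whether a prior on $\mathcal P$ could succeed by estimating the nuisances poorly on purpose. For the squared risk, it cannot.

**Theorem 2 (No concentration assumption).** *Let $\alpha\ge\beta$ and $L'<\infty$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. For every independent prior under which $a,\mu\in H^\beta(L')$, the mean $\hat\psi$ of $\widetilde Q$ satisfies*
$$\sup_{P_0\in\mathcal P}\big|\mathbb E_{P_0}\hat\psi-\psi_0\big|\ \ge\ \frac{c}{\log n}\,n^{-(\alpha+\beta)/(2\beta+d)}.$$

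**Interpretation.** For large $L'$, this includes every independent prior supported on $\mathcal P$. If $\alpha=\beta=s$, both worst-case risks in MJF's Theorem 4, evaluated over $\mathcal P$, are at least of order $\varepsilon_n^4/\log^2n$. For $d/4<s<d/2$, this is polynomially larger than $1/n$. There is no conflict with MJF's optimality statement, which assumes a matching minimax lower bound.

### 4.3 Attaining the Trade-off

**Construction.** Divide $[0,1]^d$ into $k\asymp n\delta_n^2$ equal cubes, and draw the following independently:

- $\mu$ is a polynomial of degree $\ell=\lfloor\max(\alpha,\beta)\rfloor$ on each cube. Its coefficients in rescaled coordinates are i.i.d. uniform on $[-n,n]$.
- $\pi$ is uniform on a minimal sup-norm $\delta_n$-net of the propensities allowed in $\mathcal P$.
- $f$ has any prior on positive densities.

**Theorem 3 (Matching priors).** *This prior has nuisance rate $\delta_n$, and*
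$$\tilde\psi-\psi_0=O_P(n^{-1/2}+r_n+r_n'),\qquad r_n':=\mathbb 1\{\ell\ge1\}\,\delta_n^2(n\delta_n^2)^{-\beta/d}.$$
*The uncorrected label $\mathrm{BB}_n\{\mu(X)\}$ has the same rate. If $r_n+r'_n=o(n^{-1/2})$, then*
$$d_{\rm TV}\big[\widetilde Q(\cdot\mid\mathcal D_n);\ N(P_nm_{P_0},\operatorname{Var}_{P_0}[m_{P_0}]/n)\big]=o_P(1).$$

We have $r_n'\le r_n$ if $\alpha,\beta<1$ or $\delta_n\le n^{-\alpha/(2\alpha+2d)}$. In these cases, Theorem 1 is sharp, including logarithmic factors. Taking $\delta_n=\varepsilon_n$ gives the following threshold.

**Corollary 1 (Threshold for simultaneous optimality).** *If $\max(\alpha,\beta)<d/2$, no independent prior has both nuisance rate $\varepsilon_n$ and the uniform BvM property after label correction. If $\max(\alpha,\beta)>d/2$ and $\alpha\le2\beta$, some independent prior has both.*

**Example.** Let $d=1$ and $\alpha=\beta=1/3$. At the optimal nuisance rate $n^{-1/5}$, the best target rate is exactly $n^{-2/5}$. The uniform BvM property is impossible if $\delta_n\ll n^{-1/8}$ and attainable if $\delta_n\gg n^{-1/8}$.

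**Remark 2 (Prior correction is different).** MJF's second strategy, applied to $\mu$ only, replaces $\mu$ by $\mu+\lambda a$. Here, independence of the base prior imposes little. Take any finitely supported prior with atoms $(\pi_i,\mu_i)$ and weights $w_i$. Draw $\pi=\pi_i$ with probability $w_i$. Independently, draw $\mu=\mu_j-Ma_j$ with $j$ uniform, and $\lambda\sim N(0,M^4)$.

Suppose the $a_i$ are pairwise non-proportional on the labeled covariates. For $i\ne j$, the distance from the outcomes to the line $\{\mu_j-Ma_j+\lambda a_i\}$ diverges as $M\to\infty$, so these pairs lose all posterior mass. For $i=j$, substitute $\lambda=M+\lambda'$. By dominated convergence, the posterior tends to that of the *dependent* prior with a flat perturbation $\lambda'$.

**Conclusion.** Under independent priors, label correction can beat the equal-smoothness product rate only by giving up nuisance accuracy. Our bounds are worst-case, with hard distributions that depend on $n$. They do not cover dependent priors or prior correction, and we do not prove sharpness where $r_n'$ dominates both $r_n$ and $n^{-1/2}$.

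## References

- Ahlswede, R. and Csiszár, I. (1986). Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory*.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2026). The fundamental limits of structure-agnostic functional estimation. *Statist. Sci.*
- Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.*
- Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli*.
- Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.
- Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. *Comput. Complexity*.
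- Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.
- Melnychuk, V., Balazadeh, V., Feuerriegel, S. and Krishnan, R. (2026). Frequentist consistency of prior-data fitted networks for causal inference. arXiv:2603.12037.
- Melnychuk, V., Javurek, E. and Feuerriegel, S. (2026). Debiased prior-data fitted networks for amortized Bayesian semi-parametric inference. arXiv:2610.28314.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.*
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
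- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*
- Yan, H., Zhu, J., Shi, C. and Wang, T. (2026). Can pretrained Transformers deliver semiparametrically efficient inference? arXiv:2611.27666.
- Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *J. R. Stat. Soc. B*.

## Appendix A: Theoretical Results

We write $\langle g,h\rangle=\sum_{i:R_i=1}g_ih_i$ and $|g|^2=\langle g,g\rangle$, with functions evaluated at $X_i$. The outcome noise is $\xi_i=Y_i-\mu_0(X_i)$.

### A.1 A Hard Family

Divide $[0,1]^d$ into $k$ equal dyadic cells $C_j$. Fix a smooth $b\ne0$, supported inside the unit cube, with $|b|\le1$ and orthogonal to polynomials of degree at most $\lfloor\beta\rfloor$. Let $b_j$ be its copy on $C_j$, with the same height. For signs $v,v'\in\{\pm1\}^k$, set
$$a_0=2+\gamma_a\sum_jv_jb_j,\qquad f_0=a_0/2,\qquad\mu_0=\nu+\gamma_\mu\sum_jv_j'b_j,$$
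where $\gamma_a=c_0k^{-\alpha/d}$, $\gamma_\mu=c_0k^{-\beta/d}$ and $\nu\in H^\beta(L/2)$. For a small constant $c_0$ independent of $k$, these laws lie in $\mathcal P$. Their targets are
$$\psi_0=\int\nu f_0+\frac\Delta k\sum_jv_jv_j',\qquad\Delta:=\tfrac12\gamma_a\gamma_\mu\int b^2. \tag{1}$$
Under $\mathbb P_t$, $t\in[-1,1]$, the pairs $(v_j,v_j')$ are i.i.d. with probabilities $(1+tv_jv_j')/4$, and the data are then drawn from the resulting law.

Since $\pi_0f_0=1/2$, each $R_i$ is a fair coin and labeled covariates are uniform. Unlabeled covariates have density $1+\gamma_a\sum_jv_jb_j$. Let $\mathcal S$ record all $R_i$, the cell of every $X_i$, and the labeled covariates. Its law does not depend on $(v,v',\nu)$. Call $\mathcal S$ *regular* if every cell has at most $2n/k$ points. This fails with probability at most $ke^{-n/(3k)}$.

The remaining data in $C_j$ are its $N_j$ unlabeled covariates $\mathbf X_j$ and its outcomes $\mathbf Y_j$. The posterior of $a$ depends on $(\mathcal S,\mathbf X)$, and that of $\mu$ on $(\mathcal S,\mathbf Y)$.

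Condition on a regular $\mathcal S$, and put
$$\tau_a^2=4n\gamma_a^2/k,\qquad\tau_\mu^2=2n\gamma_\mu^2/k.$$
Our choices of $k$ will ensure $\tau_\mu\le1$. The variables $u_j=\mathbb E[v_j\mid\mathbf X_j]$ are independent and centered. If $p_\pm$ is the density of $\mathbf X_j$ given $v_j=\pm1$, subadditivity of squared Hellinger distance gives
$$\mathbb Eu_j^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2N_j\gamma_a^2\le\tau_a^2. \tag{2}$$

If $\nu=0$, then $u_j':=\mathbb E[v_j'\mid\mathbf Y_j]=\tanh(\gamma_\mu\langle b_j,Y\rangle)$. Given $v_j'$, the argument is $N(v_j'\sigma_j^2,\sigma_j^2)$, where $\sigma_j=\gamma_\mu|b_j|\le\tau_\mu$. By symmetry and $|\tanh x|\le|x|$,
$$\mathbb Ee^{xu_j'}\le e^{x^2\sigma_j^2/2}\cosh(x\sigma_j^2)\le e^{x^2\tau_\mu^2},\qquad\mathbb E(u_j')^2\le2\tau_\mu^2. \tag{3}$$

**Lemma 1 (Strong data processing).** *Let $\nu=0$, condition on a regular $\mathcal S$, and let $M$ be a randomized function of $\mathbf Y$. Then*
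$$\mathrm{KL}\big[\mathbb P_t(M,\mathbf X)\,\|\,\mathbb P_{t=0}(M,\mathbf X)\big]\le4\tau_a^2\tau_\mu^2\,I(M;\mathbf Y).$$

*Proof.* The marginals do not depend on $t$, so the left side is the mutual information $I(M;\mathbf X)$ under $\mathbb P_t$. The pairs $(\mathbf X_j,\mathbf Y_j)$ are independent across $j$. By the chain rule and data processing,
$$I(M;\mathbf X)\le\sum_jI(\mathbf X_j;M,\mathbf Y_{<j}).$$
The $j$th pair has density $1+tu_ju_j'$ relative to the product of its marginals. Given $(M,\mathbf Y_{<j})$, the relative density of $\mathbf X_j$ is therefore $1+tu_j\bar u_j$, where $\bar u_j=\mathbb E[u_j'\mid M,\mathbf Y_{<j}]$.

By $\mathrm{KL}\le\chi^2$ and (2), the $j$th term is at most $\tau_a^2\,\mathbb E\bar u_j^2$. The Donsker–Varadhan inequality and (3) give $\mathbb E\bar u_j^2\le4\tau_\mu^2I(\mathbf Y_j;M,\mathbf Y_{<j})$. These informations sum to $I(M;\mathbf Y)$. ∎

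### A.2 Proof of Theorem 1

Take $\nu=0$ and $An\delta_n^2\le k\le2^dAn\delta_n^2$, where the constant $A\ge2$ is chosen last. Then $\mathcal S$ is regular with probability $1-o(1)$, and we condition on a regular value. We have
$$\gamma_a,\gamma_\mu\le\delta_n,\qquad\tau_a^2\le4/A,\qquad\tau_\mu^2\le2/A,\qquad\tau_a\tau_\mu\lesssim\frac{\Delta}{A\delta_n^2}.$$
For fixed $A$, also $\Delta\asymp r_n$. Fix an integer $J\ge1/\eta$ and put $w=\Delta/(10J)$.

**Step 1: Reduction to an inner product.** By the nuisance rate, there is $K$, independent of $A$, such that $\|a-2\|_*$ and $\|\mu\|_*$ are both at most $K\delta_n$, except with probability $\eta+o(1)$.

Set $h=a-2$ if $|a-2|\le K\sqrt n\delta_n$, and $h=0$ otherwise. Set $g=\mu$ if $|\mu|\le K\sqrt n\delta_n$ and $\int\mu^2\le2K^2\delta_n^2$, and $g=0$ otherwise. Thus $h$ and $g$ are independently randomized functions of $\mathbf X$ and $\mathbf Y$, respectively. Outside the exceptional event,
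$$P_nm_P=T-\langle h,g\rangle/n+E_1+E_2,$$
where
$$nT=\langle1,2Y-g\rangle+\sum_jN_jk\!\int_{C_j}\!g,\qquad nE_1=\langle h,Y\rangle,\qquad nE_2=\sum_{R_i=0}g(X_i)-\sum_jN_jk\!\int_{C_j}\!g.$$
Note that $T$ depends only on $(\mathbf Y,g)$.

Given $(\mathbf X,h)$, the $v_j'$ are independent with means $tu_j$. Hence $nE_1$ has conditional mean $t\gamma_\mu\sum_ju_j\langle h,b_j\rangle$ and conditional variance at most $|h|^2+\gamma_\mu^2\sum_j\langle h,b_j\rangle^2$. Moreover, $\sum_j\langle h,b_j\rangle^2\le2n^2K^2\delta_n^2/k$.

Given $(\mathbf Y,g)$, the $v_j$ are independent with means $tu_j'$. Put $z_j=N_jk\int gb_j$, so that $\sum_jz_j^2\le8n^2K^2\delta_n^2/k$. Then $nE_2$ has conditional mean $t\gamma_a\sum_ju_j'z_j$ and conditional variance at most $4n\int g^2+\gamma_a^2\sum_jz_j^2$.

Cauchy–Schwarz, (2) and (3) now give
$$\mathbb E_t[E_1^2+E_2^2]\lesssim K^2\delta_n^2\big(\gamma_\mu^2\tau_a^2+\gamma_a^2\tau_\mu^2+n^{-1}\big)\lesssim K^2\big(\Delta^2/A+\delta_n^2/n\big).$$
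The bootstrap variance is at most $P_nm_P^2/(n+1)=O_P(1/n)$, since $a$ is bounded. As $\sqrt n\Delta\to\infty$, for large $A$ we obtain
$$\mathbb P_t\big(|\tilde\psi-T+\langle h,g\rangle/n|>w\big)\le2\eta+o(1). \tag{4}$$

**Step 2: A short message simulates the label.** Consider a sender holding $(\mathbf Y,g)$ and a receiver holding $(\mathbf X,h)$. They share independent standard normal vectors $G_1,\dots,G_m$, where $m=\lceil3K^4\delta_n^4/(\eta w^2)\rceil$.

The sender transmits $M_0$, the value of $T$ modulo $2\Delta$ rounded to a multiple of $w$. It also transmits
$$M_l=\frac{\langle G_l,g\rangle}{K\sqrt n\delta_n}+\zeta_l,\qquad l=1,\dots,m,$$
with private standard normal noise $\zeta_l$. The variable $M_0$ takes $20J$ values, and each $M_l$ has signal variance at most one. Thus $I(M;\mathbf Y\mid G)\le\log(20J)+m/2$.

The receiver outputs
$$V=M_0-\frac{K\delta_n}{m\sqrt n}\sum_{l=1}^mM_l\langle G_l,h\rangle\pmod{2\Delta}.$$
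Given $(g,h)$, the subtracted term has mean $\langle h,g\rangle/n$ and variance at most $3K^4\delta_n^4/m\le\eta w^2$. Let $\operatorname{dist}$ denote distance modulo $2\Delta$. By (4) and Chebyshev's inequality,
$$\mathbb P_t\big(\operatorname{dist}(V,\tilde\psi)>3w\big)\le3\eta+o(1). \tag{5}$$

**Step 3: The message cannot reveal $t$.** Apply Lemma 1 conditionally on $G$, followed by data processing. Since $\Delta\le\delta_n^2$,
$$\mathrm{KL}\big[\mathbb P_t(V)\,\|\,\mathbb P_{t=0}(V)\big]\le C_{K,J,\eta}\frac{\Delta^2}{A^2\delta_n^4}\Big(1+\frac{\delta_n^4}{\Delta^2}\Big)\le\frac{2C_{K,J,\eta}}{A^2}.$$
Average over $\mathcal S$ and take $A$ large. By Pinsker's inequality, the two laws of $V$ are within $\eta+o(1)$ in total variation.

The $J$ open arcs of radius $5w$ around the points $i\Delta/J$, $i=1,\dots,J$, are disjoint. One of them contains $V$ with probability at most $1/J\le\eta$ under $\mathbb P_{t=0}$. For the corresponding $t=i/J$,
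$$\mathbb P_t\big(\operatorname{dist}(V,t\Delta)<5w\big)\le2\eta+o(1).$$
By (1), $|\psi_0-t\Delta|\le w/2$ with probability $1-o(1)$. Together with (5), this gives
$$\mathbb P_t(|\tilde\psi-\psi_0|\le w)\le5\eta+o(1).$$
The left side is an average over laws in $\mathcal P$, so one of them satisfies the same bound. Since $w\asymp r_n$, replacing $\eta$ by $\eta/5$ completes the proof. ∎

### A.3 Proof of Theorem 2

Put $k_*=n\varepsilon_n^2=n^{d/(2\beta+d)}$ and take $Ak_*\le k\le2^dAk_*$. Implicit constants in Steps 1 and 2 depend on neither $A$ nor the prior.

We now also randomize the low frequencies of the truth. Choose $l_*$ with $2^{l_*d}\asymp k_*$, and let
$$\nu=\sum_{l\le l_*}\sum_m\theta_{lm}\tilde\chi_{lm},\qquad\tilde\chi_{lm}=c_02^{-l(\beta+d/2)}\chi_{lm}.$$
The sum runs over the $O(k_*)$ basis functions, including scaling functions, whose supports meet the cube. The $\theta_{lm}$ are i.i.d., independent of the signs, with a fixed $C^1$ density $q$ that is supported on $[-1,1]$ and has finite Fisher information. By (F2), $\nu\in H^\beta(L/2)$ for small $c_0$.

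Let $\bar a,\bar\mu\in H^\beta(L')$ be the posterior means, and put $h=\bar a-1$. Posterior independence gives
$$n\hat\psi=\langle h,Y-\bar\mu\rangle+\sum_{R_i=0}\bar\mu(X_i)+\langle1,Y\rangle. \tag{6}$$
We study the polynomial $B(t)=\mathbb E_t[\hat\psi-\psi_0]$.

**Step 1: The coefficients of $B$ have bounded absolute sum.** Condition on any $\mathcal S$. For functions $F(v,\mathbf X)$ and $G(v',\nu,\mathbf Y)$,
$$\mathbb E_t[FG]=\sum_{I\subseteq\{1,\dots,k\}}t^{|I|}\ \mathbb E\Big[F\prod_{j\in I}v_j\Big]\ \mathbb E\Big[G\prod_{j\in I}v_j'\Big].$$
By Cauchy–Schwarz and Bessel's inequality, the absolute coefficients sum to at most $\|F\|_2\|G\|_2$.

Each labeled term in (6) has this form with bounded norms. For an unlabeled point in $C_j$, integrating out its position gives
$$k\int_{C_j}\bar\mu+\gamma_av_j\,k\int\bar\mu b_j, \tag{7}$$
which is a sum of two such products. Finally, $\mathbb E_t\psi_0=\mathbb E\int\nu+t\Delta$. The claim follows.

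**Step 2: $|B'(0)|\ge\Delta/2$.** All expectations in this step are at $t=0$. We have
$$B'(0)=\sum_j\mathbb E[v_jv_j'\hat\psi]-\Delta.$$
By Step 1, irregular $\mathcal S$ contribute $O(ke^{-n/(3k)})=o(\Delta)$. We therefore condition on regular cell counts. The last term of (6) contributes zero. Call the contributions of the first two terms $D_1$ and $D_2$.

*The unlabeled term.* By (7),
$$D_2=\frac{\gamma_a}n\sum_jN_j\,\mathbb E\Big[v_j'\,k\!\int\bar\mu b_j\Big].$$
By (F1) and the vanishing moments of $b$, $|k\int\bar\mu b_j|\lesssim k^{-\beta/d}$. Flipping $v_j'$ changes the law of $\mathbf Y$ by at most $\tau_\mu$ in total variation. Hence $|D_2|\lesssim\Delta\tau_\mu\lesssim\Delta/\sqrt A$.

*The labeled term.* Here,
$$D_1=\frac1n\sum_j\mathbb E\big[u_jv_j'\langle h,\Gamma(Y)\rangle\big],\qquad\Gamma(y):=y-\bar\mu(y)=-\nabla_y\log\int e^{-|y-\mu|^2/2}\,\Pi(d\mu).$$
Since $\Gamma$ is a gradient, its Jacobian is symmetric. For fixed $n$, the Jacobian is also bounded, which justifies the differentiations below.

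Fix $(\mathcal S,\mathbf X)$, and hence $h$ and $u$. Let $Y^{(j)}$ be the outcome vector with $v_j'$ replaced by an independent uniform variable on $[-1,1]$. The fundamental theorem of calculus and symmetry of the Jacobian give
$$\mathbb E\big[v_j'\langle h,\Gamma(Y)\rangle\big]=\gamma_\mu\mathbb E\big[\langle h,\partial_{b_j}\Gamma(Y^{(j)})\rangle\big]=\gamma_\mu\mathbb E\big[\langle b_j,\partial_h\Gamma(Y^{(j)})\rangle\big]. \tag{8}$$

By (F2), we can write
$$h=\sum_{l\le l_*}\sum_m\omega_{lm}\tilde\chi_{lm}+e,\qquad|\omega_{lm}|\lesssim1,\quad\|e\|_\infty\lesssim\varepsilon_n.$$
Moving $(\theta,\xi)$ in direction $(\omega,e)$ moves $Y^{(j)}$ in direction $h$. Integration by parts therefore turns (8) into $\gamma_\mu\mathbb E[S_hG_j]$, where
$$S_h=\langle e,\xi\rangle-\sum_{l,m}\omega_{lm}\frac{q'}{q}(\theta_{lm}),\qquad G_j=\langle b_j,\Gamma(Y^{(j)})\rangle.$$
The score $S_h$ does not depend on $j$, and its conditional second moment is $O(n\varepsilon_n^2+k_*)=O(k_*)$.

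Given $\mathcal S$, the $u_j$ are centered, mutually independent, and independent of all the $G_j$. Cauchy–Schwarz and (2) yield
$$|D_1|\lesssim\frac{\gamma_\mu}n\sqrt{k_*}\ \tau_a\Big(\sum_j\mathbb EG_j^2\Big)^{1/2}. \tag{9}$$

Now $G_j=\langle b_j,\xi\rangle+\langle b_j,g_j\rangle$ for a random function $g_j\in H^\beta(C)$. On $C_j$, this function is within $Ck^{-\beta/d}$ of a combination of rescaled monomials $p$ of degree at most $\lfloor\beta\rfloor$, with bounded coefficients. Labeled covariates are uniform within their cells. Thus each $\langle b_j,p\rangle$ is a sum of at most $2n/k$ independent, centered, bounded terms, and
$$\mathbb EG_j^2\lesssim n/k+(n/k)^2k^{-2\beta/d}\lesssim n/k.$$
Substituting into (9) gives $|D_1|\lesssim\gamma_a\gamma_\mu\sqrt{k_*/k}\lesssim\Delta/\sqrt A$. A large constant $A$ proves the claim.

**Step 3: From the derivative to the bias.** Let $B_N$ be the truncation of $B$ at degree $N\ge1$. By Step 1, $|B-B_N|\le C2^{-N}$ on $[-1/2,1/2]$. Bernstein's polynomial inequality gives
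$$\Delta/2\le|B_N'(0)|\le2N\max_{|t|\le1/2}|B_N(t)|.$$
Taking $N$ to be a large multiple of $\log n$ yields $\max_{|t|\le1/2}|B(t)|\gtrsim\Delta/\log n$. Each $B(t)$ is an average of biases over $\mathcal P$, and $\Delta\asymp n^{-(\alpha+\beta)/(2\beta+d)}$. ∎

### A.4 Proof of Theorem 3

**Step 1: The propensity posterior.** The net has log-cardinality $O(\delta_n^{-d/\alpha})=O(n\delta_n^2)$. The likelihood ratio $\Lambda(\pi)$ against $\pi_0$ satisfies
$$\mathbb E\sqrt{\Lambda(\pi)}\le\exp\{-cnP_0(\pi-\pi_0)^2\}.$$
For large $K$, the following therefore hold with probability tending to one.

- By Markov's inequality and a union bound, $\Lambda\le e^{-cK^2n\delta_n^2}$ at all net points farther than $K\delta_n$ from $\pi_0$ in $L_2(P_0)$.
- By Chebyshev's inequality, $\Lambda\ge e^{-Cn\delta_n^2}$ at the net point nearest in sup norm.
- By Bernstein's inequality and a union bound, $P_n(\pi-\pi_0)^2\lesssim P_0(\pi-\pi_0)^2+\delta_n^2$ throughout the net.

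Hence $\|a-a_0\|_*=O_P(\delta_n)$.

**Step 2: The outcome posterior.** Let $\mathcal V$ be the space of piecewise polynomials. Let $p(x)$ be the vector of a cellwise orthonormal basis of $\mathcal V$ in $L_2(\pi_0f_0)$, so that $\|p(x)\|^2\lesssim k$. Let $a_k,\mu_k$ be the corresponding projections of $a_0,\mu_0$, and put $\rho=\mu_0-\mu_k$.

These projections are bounded in sup norm because $\pi_0f_0$ is bounded above and below. By (F1),
$$\|a_0-a_k\|_\infty\lesssim k^{-\alpha/d},\qquad\|\rho\|_\infty\lesssim k^{-\beta/d}.$$
Define
$$G=P_n[Rpp^\top],\qquad U=P_n[(Ra_k-1)p],\qquad S=P_n[Rp\rho].$$
Both $U$ and $S$ are centered, so second moments give $\|U\|=O_P(\delta_n)$ and $\|S\|=O_P(\delta_nk^{-\beta/d})$. The matrix $G$ is block diagonal with blocks of fixed size. Since $k\lesssim n/\log^2n$, Bernstein's inequality gives $\|G-I\|_{\rm op}=o_P(1)$.

Under a flat prior on $\mathcal V$, a posterior draw satisfies
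$$\mu-\mu_0=-\hat\rho+p^\top\zeta,\qquad\hat\rho=\rho-p^\top G^{-1}S.$$
Here $\zeta$ combines sampling and posterior noise. Given $(X_i,R_i)_{i\le n}$ and $a$, it is $N(0,2G^{-1}/n)$. Thus $\|\mu-\mu_0\|_*=O_P(\delta_n)$. The largest monomial coefficient is $o_P(n)$, so restricting the coefficients to $[-n,n]$ changes the posterior by $o_P(1)$ in total variation.

**Step 3: The center of the label.** We have
$$P_n(m_P-m_{P_0})=P_n[R(a-a_0)\xi]-P_n[(Ra-1)p]^\top\zeta+P_n[(Ra-1)\hat\rho].$$
Also,
$$\|P_n[(Ra-1)p]\|\le\|U\|+\|G\|_{\rm op}^{1/2}\|a-a_k\|_*=O_P(\delta_n).$$
The first two terms are therefore conditionally centered normal variables of size $O_P(\delta_n/\sqrt n)$.

For the third term, $\hat\rho$ is a least-squares residual. It is orthogonal to $\mathcal V$ on the labeled sample, and $P_n[R\hat\rho^2]\le\|\rho\|_\infty^2$. By (F1), $a-a_k$ is uniformly within $Ck^{-\alpha/d}$ of $\mathcal V$. Replacing $a$ by $a_k$ thus costs $O(r_n)$ and leaves
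$$P_n[(Ra_k-1)\hat\rho]=P_n[(Ra_k-1)\rho]-U^\top G^{-1}S. \tag{10}$$
The first term on the right has mean $\int(a_k-a_0)\rho\,\pi_0f_0=O(r_n)$ and variance $o(1/n)$. The second is $O_P(\delta_n^2k^{-\beta/d})$.

If $\ell=0$, we can improve the last bound. Condition on the $R_i$ and the cell of each $X_i$. This fixes $U$ and $G$, while the coordinates of $S$ are independent and centered, with variances at most $\|G\|_{\rm op}\|\rho\|_\infty^2/n$. The second term in (10) is then $o_P(n^{-1/2})$. In all cases,
$$P_nm_P=P_nm_{P_0}+O_P(r_n+r_n')+o_P(n^{-1/2}). \tag{11}$$

The bootstrap adds $O_P(n^{-1/2})$, which proves the rate. For the uncorrected label,
$$P_n(\mu-\mu_0)=P_n[(Ra_k-1)\hat\rho]+P_n[p]^\top\zeta.$$
Since $\|P_n[p]\|=O_P(1)$, equation (10) gives the same rate.

**Step 4: Normality.** We argue as in MJF's Theorem 3. Take any sequence of truths in $\mathcal P$. The variances of $m_{P_0}$ lie in $[1,C]$, so we may pass to a subsequence on which they converge to some $V_0$. The fourth moments are bounded.

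Steps 1 and 2 give $P_n(m_P-m_{P_0})^2=o_P(1)$. By the Dirichlet variance formula and the Bayesian-bootstrap central limit theorem, the law of $\sqrt n(\mathrm{BB}_n-P_n)m_P$ given $(\mathcal D_n,P)$ converges weakly to $N(0,V_0)$ in probability.

This law is log-concave, being an affine image of the uniform law on a simplex. Weak convergence of log-concave laws to a nondegenerate normal law implies convergence in total variation (Cule and Samworth, 2010). If $r_n+r_n'=o(n^{-1/2})$, then (11) lets us move the center to $P_nm_{P_0}$. Averaging over the posterior draw and using convexity of total variation completes the proof. ∎
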